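# Key Distribution and Rate Distortion in a Triangular Network with Many Reliable Terminals

Claude

*Autonomous unpublished manuscript*

**Abstract**—In a triangular multiterminal network, a transmitter describes a source to a receiver, and it can also talk to a reliable terminal that holds a noisy copy of the source. We ask whether this second link lowers the total output rate of the transmitter when there are many reliable terminals. The terminals have conditionally i.i.d. observations, all hear the transmitter's link, and take turns on one shared link to the receiver, which they also hear. Their number is finite but not bounded in advance. For a Gaussian source with quadratic distortion, we determine the whole rate region. For lossless key distribution with a doubly symmetric binary source, we determine the supremum of the number of transmitter bits saved per bit that the terminals send. For both sources this supremum is the correlation coefficient $\rho\in(0,1)$, whereas it is $\rho^2$ with one terminal or without the link. For the binary source it is at least $(1-1/e)\rho$ even if the terminals cannot hear each other.

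## I. Introduction

A terminal that observes a noisy copy of a source can take over part of the work of describing it. Wyner [1] and Ahlswede and Körner [2] found the lossless rate region with one such helper. Gelfand and Pinsker [3] treated several helpers whose observations are conditionally independent. For Gaussian sources, Oohama solved the CEO problem with an unbounded number of agents [4], and later the corresponding many-help-one problem [5]. Interaction among the agents was studied in [6]. In these models, the helpers receive nothing from a terminal that knows the source.

Kaspi and Berger [7] added a link between two encoders, and Cuff *et al.* [8] bounded the rate region of the cascade network. Permuter and Weissman [9] solved the triangular network in which the transmitter knows the helper's sequence. Without this knowledge, Sefidgaran and Tchamkerten [10] gave a single-letter region for the lossless computation of partially invertible functions. Each of these models has a single helper.

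Bereyhi *et al.* [11] studied empirical coordination in the Triangular Multiterminal Network (TMN) and applied it to a cipher system. An encryptor must deliver a key while keeping its own output sum-rate small, and reliable terminals hold sequences correlated with the key. They describe a system with $m$ reliable terminals and analyze $m=1$. For a Doubly Symmetric Binary Source (DSBS), their example attains the output sum-rate $H_b(a*\alpha)$ while the reliable terminal sends $\log 2-H_b(\alpha)$. Wyner's scheme attains the same pair with no link to the reliable terminal. This raises a question: *is that link worth anything to the encryptor when there are many reliable terminals, and if so, how much?*

We answer this question for a network in which any finite number of reliable terminals share the two links of the single terminal in [11]. For the Gaussian source, we obtain the exact rate distortion region. Oohama's formula is its section at link rate zero, and the first bits on the link have infinite marginal value. For the DSBS and the Gaussian source, the link raises the best saving per terminal bit from $\rho^2$ to exactly $\rho$. This factor is unbounded as the correlation weakens. We know of no earlier exact region that has both several helpers and a link to them from the source.

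Our scheme builds on the agreement protocols of Bogdanov and Mossel [12] and of Guruswami and Radhakrishnan [13], which save communication by succeeding with exponentially small probability. We lengthen the message so that a terminal can recognize its own success, and we use enough terminals that one of them succeeds. In the Gaussian case, this step is iterated with a successive quantizer of the kind used in [14]. The converse adapts two relay channel techniques, due to Liu and Özgür [15] and to El Gamal *et al.* [16].

Section II defines the model, and Section III states the results. Section IV gives examples, and Section V contains the proofs.

## II. Problem Definition

Logarithms are natural, and rates are in nats unless stated otherwise. We write $H_b$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary divergence. Also, $a*\alpha=a(1-\alpha)+\alpha(1-a)$ and $[x]^+=\max(x,0)$.

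The transmitter $\mathcal T_X$ observes an i.i.d. sequence $X^n$. The reliable terminals $\mathcal T_1,\dots,\mathcal T_m$ observe $Y_1^n,\dots,Y_m^n$, which are obtained from $X^n$ through independent copies of one memoryless channel. We consider two sources.

- *DSBS.* $X$ is uniform on $\{\pm1\}$, and $Y_k\ne X$ with probability $a\in(0,\frac12)$. The correlation coefficient is $\rho=1-2a$. This is the source of [11] after complementing $Y_k$.
- *Gaussian source.* $Y_k=\sqrt s\,X+N_k$, where $s>0$ and $X,N_1,\dots,N_m$ are independent standard normal variables. The correlation coefficient is $\rho=\sqrt{s/(1+s)}$.

For both sources we use the notation $s=\rho^2/(1-\rho^2)$.

There are three noiseless links. The link $\mathcal C_1$ carries one message from $\mathcal T_X$ to all reliable terminals. The link $\mathcal C_2$ carries their messages to the receiver $\mathcal T_Z$. The link $\mathcal C_3$ goes from $\mathcal T_X$ to $\mathcal T_Z$.

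**Definition 1 (Code).** The messages $M_1$ and $M_3$ are functions of $X^n$. For $k=1,\dots,m$, the message $M_{2,k}$ is a function of $(M_1,M_{2,1},\dots,M_{2,k-1},Y_k^n)$. The output $Z^n$ is a function of $M_2=(M_{2,1},\dots,M_{2,m})$ and $M_3$. The rate of a message is $1/n$ times the logarithm of the size of its alphabet. The rates of $M_1$ and $M_3$ are $R_1$ and $R_3$, and $R_2$ is the sum of the rates of the $M_{2,k}$. The code is *simultaneous* if each $M_{2,k}$ depends only on $(M_1,Y_k^n)$.

For $m=1$, this is the network of [11].

**Definition 2 (Rate Regions).** For the DSBS, a rate triple is achievable if, for some fixed $m$, a sequence of codes with at most these rates has $\Pr(Z^n\ne X^n)\to0$. The closure of the set of achievable triples is $\mathcal R$. For the Gaussian source, the requirement is $\limsup\frac1n\mathbb E\|X^n-Z^n\|^2\le D$. We take the closure of the set of achievable $(R_1,R_2,R_3,D)$ and denote its section at $D$ by $\mathcal R(D)$.

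Thus $m$ may depend on the target rates, but it does not grow with the block length.

**Definition 3 (Efficiency).** Let $R_0$ be the rate needed without help. It is $\log2$ for the DSBS and $\frac12\log(1/D)$ for the Gaussian source with $0<D<1$. The *saving* of a triple is $\Delta=R_0-R_1-R_3$. The *efficiency* of a set of triples is the supremum of $\Delta/R_2$ over its members with $R_2>0$.

## III. Main Results

Theorem 1 gives the Gaussian region. Theorems 2 and 3 concern key distribution with the DSBS.

**Theorem 1 (Gaussian Rate Distortion Region).** Let $0<D<1$ and $A=[\frac12\log(1/D)-R_3]^+$. A nonnegative triple belongs to $\mathcal R(D)$ if and only if $R_2\ge A$ and
$$
R_1+\frac{s}{\tau-s}\,(R_2-A)\ \ge\ \frac12\log\frac{e^{2A}+\tau}{1+\tau}\qquad\text{for every }\tau>s. \tag{1}
$$

*Outline of the proof:* $\mathcal T_X$ quantizes $X^n$ in many small stages and broadcasts a bin index for each stage. The bins are too large for a typical terminal to decode. Among many terminals, however, some have noise that points along the chosen codeword, and they can tell that this has happened. The first of them announces the codeword, and $R_2-A$ pays for identifying that terminal. For the converse, we compare all the terminals with one fictitious observer whose signal-to-noise ratio is $\tau$. See Section V-A.

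*Remark 1:* For $P>1$ and $\tau>s$, the following point meets (1) with equality:
$$
\begin{aligned}
R_1&=\frac12\log\frac{P+\tau}{1+\tau}-\frac{(P-1)(\tau-s)}{2(1+\tau)(P+\tau)},\\
R_2&=\frac12\log P+\frac{(P-1)(\tau-s)^2}{2s(1+\tau)(P+\tau)},\qquad D=\frac{e^{-2R_3}}{P}.
\end{aligned}\tag{2}
$$
As $\tau\to s$, this becomes Wyner–Ziv coding to one terminal followed by forwarding, as in [8]. As $\tau\to\infty$, it becomes $R_1=0$ and $R_2=\frac12\log P+\frac{P-1}{2s}$, which is Oohama's formula [4].

*Remark 2:* By Jensen's inequality, the right side of (1) is at least $A/(1+\tau)$. The choice $\tau=\rho/(1-\rho)$ gives $s/(\tau-s)=\rho$ and $1/(1+\tau)=1-\rho$, so $\Delta\le\rho R_2$. With this $\tau$, the points (2) satisfy $\Delta/R_2\to\rho$ as $P\to1$. Hence $\mathcal R(D)$ has efficiency $\rho$. By Oohama's formula, its section $R_1=0$ has efficiency $\rho^2$.

**Theorem 2 (Key Distribution).** For the DSBS, let $A=[\log2-R_3]^+$. Every triple in $\mathcal R$ satisfies $R_2\ge A$ and
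$$
\sqrt{(1-\rho^2)A}\ \le\ \sqrt{R_1}+\rho\sqrt{R_2-A}. \tag{3}
$$
The efficiency of $\mathcal R$ is $\rho=1-2a$. The efficiency of its section $R_1=0$ is $\rho^2$.

*Proof:* See Section V-B.

**Theorem 3 (Simultaneous Codes).** For the DSBS, the triples achievable with simultaneous codes have efficiency between $(1-1/e)\rho$ and $\rho$.

*Proof:* See Section V-C.

*Remark 3:* For $m=1$, the efficiency is $\rho^2$ even when $\mathcal C_1$ is used. This follows from a known inequality. For both sources, the transcript $\Pi$ of any two-party protocol satisfies [17], [18]
$$
I(X^n;Y^n)-I(X^n;Y^n|\Pi)\le\rho^2I(X^n,Y^n;\Pi).
$$
For $\Pi=(M_1,M_2)$, it reads $(1-\rho^2)I(X^n;\Pi)\le H(M_1|Y^n)+\rho^2H(M_2|X^n)$. Therefore $I(X^n;M_2)-nR_1\le\rho^2H(M_2)$, and $\Delta\le\rho^2R_2$. The gain thus requires both the link and more than one terminal.

## IV. Examples

### A. Key Distribution in a Cipher System

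The simplest case of the scheme in Section V-B is a checksum. The encryptor broadcasts a checksum of a block of the key, and the first terminal whose copy passes the check sends that copy. This achieves
$$
R_1=\log\frac1{1-a},\qquad R_2=\log\frac2{1-a},\qquad R_3=0 .
$$
For $a=0.1$, the encryptor sends $0.152$ bits per symbol and the terminals send $1.152$ bits. With one terminal, the encryptor needs at least $H_b(a)$, or $0.469$ bits, whatever $R_2$ is. With many terminals, the same $R_2$ and no link $\mathcal C_1$, it needs more than $0.26$ bits by Theorem 2.

Our optimal schemes use very many terminals, but a gain appears with few. Let $n$ be odd. The encryptor broadcasts $X_1X_2,\dots,X_1X_n$, and $\mathcal T_1$ forwards these bits. Each terminal now has $n$ noisy copies of $X_1$ and sends their majority $V_k$. The correlation of $V_k$ with $X_1$ is
$$
b=n\binom{n-1}{(n-1)/2}2^{1-n}\int_0^\rho(1-t^2)^{(n-1)/2}\,dt .
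$$
Slepian–Wolf coding over $\mathcal C_3$ then gives
$$
\frac{\Delta}{R_2}=\frac{I(X_1;V_1,\dots,V_m)}{(n-1+m)\log2}.
$$
For $n=5$ and $m=3$, this exceeds $1.08\rho^2$ when $\rho$ is small. If $n=m\sim1/\rho$ and $\rho\to0$, then $\sqrt m\,b\to\sqrt{2/\pi}$. The central limit theorem keeps the numerator bounded away from zero. Hence about $1/\rho$ terminals already give an efficiency of order $\rho$, with a simultaneous code.

### B. Rate Distortion with a Slow Link

Fix $P=e^{2A}>1$ and expand (2) in powers of $1/\tau$. As $R_1\to0$, the least rate of the terminals is
$$
R_2=\frac12\log P+\frac{P-1}{2s}-\frac1s\sqrt{(P-1)(P+1+2s)\,R_1}+O(R_1).
$$
Consider any optimal point with $R_1=0$, $R_2>0$ and $R_3>0$. At the same $R_2$ and $D$, a small rate $R_1$ lowers $R_3$ by an amount of order $\sqrt{R_1}$. The link therefore strictly lowers $R_1+R_3$ at every such point.

For instance, let $\rho=0.1$ and $D=\frac12$. The choice $P=2$, $\tau=1$ in (2) gives $(R_1,R_2,R_3)\approx(0.120,\,8.43,\,0)$. Without $\mathcal C_1$, the same $R_2$ requires $R_3\approx0.269$.

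## V. Proofs

We use the Slepian–Wolf theorem, Fano's inequality and the conditional entropy power inequality in their standard forms [19]. We begin with three lemmas. The first converts a protocol on one block into a code.

**Lemma 1.** Fix $n$, $m$ and $\epsilon>0$. Let $U$ be a function of $X^n$ with values in a finite set $\mathcal U$. Let $V_k$ be a finite-valued function of $(U,V_1,\dots,V_{k-1},Y_k^n)$, and put $V=(V_1,\dots,V_m)$. Over many independent blocks, $\mathcal T_Z$ can recover every $V$ with vanishing error probability at the rates
$$
R_1=\tfrac1n\log|\mathcal U|,\qquad R_2=\tfrac1nH(V)+\epsilon .
$$
For the DSBS, it also recovers the source if $R_3=\frac1nH(X^n|V)+\epsilon$. If each $V_k$ depends only on $(U,Y_k^n)$, the code can be taken simultaneous.

*Proof:* $\mathcal T_X$ sends $U$ for each block. $\mathcal T_k$ applies Slepian–Wolf coding to its sequence of values $V_k$, with $H(V_k|V_1,\dots,V_{k-1})+n\epsilon/m$ nats per block. The receiver decodes the messages in order, and so do the later terminals if they need them. These rates add up by the chain rule. Since $m$ is fixed, the total error probability vanishes. Slepian–Wolf coding of the source gives $R_3$. ∎

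For the converses, fix $\tau>s$ and introduce a fictitious observation $S^n$ whose noise is independent of everything else. For the Gaussian source, $S_i=\sqrt\tau X_i+N_i'$ with $N_i'$ standard normal. For the DSBS, $S_i=X_i$ with probability $\eta=\tau/(1+\tau)$, and $S_i$ is erased otherwise. Put $C=\tau/(\tau-s)$.

**Lemma 2.** Let $X^n$ have any distribution on $\mathbb R^n$ or on $\{\pm1\}^n$, respectively. Let $Y^n$ be the observation of one terminal, and let $V=g(Y^n)$ take finitely many values. Then
$$
H(V|S^n)\le C\,H(V|X^n).
$$

*Proof for the Gaussian channel:* We follow the method of [15]. Let $G$ be a standard normal vector, let $c=\sqrt{s/\tau}$, and define $Tf(z)=\mathbb Ef(cz+\sqrt{1-c^2}\,G)$. Borell's reverse hypercontractive inequality [20], at exponents $0$ and $1-c^2$, states that every bounded $f\ge0$ satisfies
$$
\mathbb E\log Tf(G)\ \ge\ \frac1{1-c^2}\log\mathbb E\big[f(G)^{1-c^2}\big]. \tag{4}
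$$
Define the conditional distribution
$$
Q(v|S^n)=\Pr\big(g(cS^n+\sqrt{1-c^2}\,G)=v\,\big|\,S^n\big).
$$
Fix $x^n$ and $v$, and let $f(z)$ be the indicator of $g(\sqrt s\,x^n+z)=v$. Given $X^n=x^n$, we have $Q(v|S^n)=Tf(N'^n)$. Since $f$ is an indicator and $1/(1-c^2)=C$, inequality (4) gives
$$
\mathbb E[-\log Q(v|S^n)\mid X^n=x^n]\le-C\log\Pr(V=v|X^n=x^n).
$$
The variables $V$ and $S^n$ are independent given $X^n$. Averaging over $(X^n,V)$ therefore yields
$$
H(V|S^n)\le\mathbb E[-\log Q(V|S^n)]\le C\,H(V|X^n).
$$

*Proof for the binary channel:* We first treat one letter. Let $\pi$ be the joint law of $(X,Y)$ for any nondegenerate input. Put
$$
\lambda_1=\frac{1+s}{1+\tau},\qquad\lambda_2=\frac1C .
$$
Both numbers lie in $(0,1)$, and $(\lambda_1^{-1}-1)(\lambda_2^{-1}-1)=\rho^2$. We claim that every law $\nu$ on $\{\pm1\}^2$ satisfies
$$
\lambda_1D(\nu_X\|\pi_X)+\lambda_2D(\nu_Y\|\pi_Y)\le D(\nu\|\pi). \tag{5}
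$$

We use a convexity argument of the kind that underlies entropic independence [21]. Among laws with means $(x,y)\in(-1,1)^2$, the right side of (5) is minimized by an exponential tilt of $\pi$. As a function of $(x,y)$, this minimum is the Legendre transform of the log moment generating function. Its Hessian is thus $\Sigma^{-1}$, where $\Sigma$ is the covariance matrix of the tilt.

For the tilt $\nu$, put $u=\sqrt{\nu_{++}\nu_{--}}$ and $w=\sqrt{\nu_{+-}\nu_{-+}}$. Tilting preserves the ratio $u/w=(1-a)/a$. By the Cauchy–Schwarz inequality, both $\nu_X(+)\nu_X(-)$ and $\nu_Y(+)\nu_Y(-)$ are at least $(u+w)^2$. The correlation coefficient of the tilt is therefore positive and at most
$$
\frac{u^2-w^2}{(u+w)^2}=\rho .
$$
It follows that $\Sigma\preceq\operatorname{diag}\big(\frac{1-x^2}{\lambda_1},\frac{1-y^2}{\lambda_2}\big)$, and so
$$
\Sigma^{-1}\succeq\operatorname{diag}\Big(\frac{\lambda_1}{1-x^2},\frac{\lambda_2}{1-y^2}\Big).
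$$
The matrix on the right is the Hessian of the left side of (5). The minimized right side minus the left side is therefore convex in $(x,y)$. It vanishes with its gradient at the means of $\pi$, so it is nonnegative. Continuity in $\nu$ covers the boundary, and (5) follows.

Now let $V$ be any finite variable jointly distributed with $(X,Y)$. Averaging (5) over the conditional laws given $V$, and using $C(1-\lambda_1)=\eta$, we get
$$
I(V;Y)-\eta I(V;X)\le C\,I(V;Y|X). \tag{6}
$$
For a degenerate input, (6) holds because $C>1$.

For $n$ letters, we use a telescoping sum in the manner of [16]. Let $T_i=(Y^{i-1},S_{i+1}^n)$. Then
$$
\begin{aligned}
H(V|S^n)&=I(V;Y^n)-I(V;S^n)\\
&=\sum_i\big[I(V;Y_i|T_i)-I(V;S_i|T_i)\big]\\
&\overset{(a)}=\sum_i\big[I(V;Y_i|T_i)-\eta I(V;X_i|T_i)\big]\\
&\overset{(b)}\le C\sum_iI(V;Y_i|X_i,T_i)\\
&\overset{(c)}\le C\sum_iI(V;Y_i|X^n,T_i)\\
&\overset{(d)}=C\sum_iI(V;Y_i|X^n,Y^{i-1})=C\,H(V|X^n).
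\end{aligned}
$$
Step (a) holds because the $i$th erasure is independent of $(V,X_i,T_i)$. Step (b) applies (6) given $T_i$, since conditioning on $T_i$ changes only the law of the input $X_i$. Step (c) holds because $Y_i$ is independent of $(X^n,T_i)$ given $X_i$. Step (d) holds because $S^n$ is independent of $(Y^n,V)$ given $X^n$. ∎

**Lemma 3.** For any code and any $m$, let $A_n=\frac1nI(X^n;M_2)$. Then $A_n\le R_2$ and
$$
A_n-\frac1nI(S^n;M_2)\le R_1+\frac s{\tau-s}(R_2-A_n). \tag{7}
$$

*Proof:* Condition on $(M_1,M_{2,1},\dots,M_{2,k-1})$. This changes the law of $X^n$, but the noises of $Y_k^n$ and $S^n$ keep their laws and their independence. The message $M_{2,k}$ is now a function of $Y_k^n$, so Lemma 2 applies. We sum over $k$ and use the fact that $M_1$ is a function of $X^n$. This gives $H(M_2|M_1,S^n)\le C\,H(M_2|X^n)$. Hence
$$
\begin{aligned}
I(X^n;M_2)-I(S^n;M_2)&=H(M_2|S^n)-H(M_2|X^n)\\
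&\le nR_1+(C-1)H(M_2|X^n).
\end{aligned}
$$
Finally, $C-1=s/(\tau-s)$ and $0\le H(M_2|X^n)\le n(R_2-A_n)$. ∎

### A. Proof of Theorem 1

**Achievability.** We first achieve the points (2). Fix $P>1$, $\tau>s$, $R_3\ge0$ and a large integer $L$. Define $\gamma>0$ by $(1+\gamma^2)^L=P$. For the stages $j=0,\dots,L-1$, put
$$
v_j=(1+\gamma^2)^{-j},\qquad \kappa_j=\sqrt{\frac{v_j}s}\,\frac{\tau-s}{1+\tau v_j},\qquad t_j=\gamma(\sqrt{sv_j}+\kappa_j),\qquad \theta_j=\frac{t_j}{1+sv_j},
$$
$$
\psi_j=\theta_jt_j+\frac12\log(1-\theta_j^2)-\frac{\theta_j^2\,sv_j}{2(1-\theta_j^2)},\qquad b_j=\frac{\gamma^2}2(1+\kappa_j^2)-\psi_j+\gamma^4 .
$$
For large $L$, all $\theta_j$ are below $1$. Uniformly in $j$, we have $\psi_j=\frac{t_j^2}{2(1+sv_j)}+O(\gamma^4)$. Therefore
$$
b_j=\frac{\gamma^2}2\,\frac{(1-\kappa_j\sqrt{sv_j})^2}{1+sv_j}+O(\gamma^4)=\frac{\gamma^2}2\,\frac{1+sv_j}{(1+\tau v_j)^2}+O(\gamma^4), \tag{8}
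$$
which is positive for large $L$.

*Codebook generation:* For stage $j$, draw $K=\lceil e^{n\gamma^2/2}\rceil$ independent standard normal vectors in $\mathbb R^n$. Assign them independently and uniformly to $\lceil e^{nb_j}\rceil$ bins. Reserve for this stage a separate group of $m_j=\lceil e^{n\gamma^2\kappa_j^2/2}\rceil$ terminals. The groups speak in the order of the stages.

*Encoding at $\mathcal T_X$:* Set $E_0=X^n$. In stage $j$, let $W_j$ be the codeword that maximizes the inner product with $E_j$. Put
$$
E_{j+1}=E_j-\beta_jW_j,\qquad\beta_j=\frac{\gamma\sqrt{v_j}}{1+\gamma^2}.
$$
The variable $U$ consists of the bin indices of $W_0,\dots,W_{L-1}$. Continue the recursion with fresh codebooks for $L'=\lceil2R_3/\log(1+\gamma^2)\rceil$ further stages. Send the full indices of these last $L'$ codewords over $\mathcal C_3$.

*Encoding at $\mathcal T_k$:* A terminal in group $j$ forms $\hat X_j=\sum_{i<j}\beta_i\hat W_i$. Here $\hat W_i$ is the codeword announced in stage $i$, or zero if none was announced. The terminal *accepts* a codeword $w$ in the indicated bin if
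$$
\langle w,\;Y_k^n-\sqrt s\,\hat X_j\rangle\ge nt_j .
$$
The first terminal of the group that accepts a codeword sets $V_k$ to the smallest accepted index. All others set $V_k=0$.

*Decoding at $\mathcal T_Z$:* The receiver adds up $\beta_j\hat W_j$ over all $L+L'$ stages, where the last $L'$ codewords come from $\mathcal C_3$. It outputs this sum if its norm is at most $2\sqrt n$, and zero otherwise.

*Analysis of the quantizer:* Let $n\to\infty$ with $L$ fixed. Limits of random quantities are in probability. Suppose that $\|E_j\|^2/n\to v_j$, which holds for $j=0$. The components of the codewords along $E_j$ are $K$ independent standard normal variables, so their maximum is $(\gamma+o(1))\sqrt n$. The component of $W_j$ orthogonal to $E_j$ is standard normal in $n-1$ dimensions. Thus
$$
\frac{\langle W_j,E_j\rangle}n\to\gamma\sqrt{v_j},\qquad\frac{\|W_j\|^2}n\to1+\gamma^2,\qquad\frac{\|E_{j+1}\|^2}n\to v_{j+1}.
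$$
By induction, these limits hold in every stage.

*Analysis of the announcements:* If the earlier announcements were correct, a terminal in group $j$ tests codewords against $\sqrt sE_j+N_k^n$. It suffices to bound two error events defined with this vector.

The first event is that no terminal accepts $W_j$. Given $E_j$ and $W_j$, the terminals accept it independently, each when $\langle W_j,N_k^n\rangle\ge n(\gamma\kappa_j+o(1))$. This has probability
$$
\exp\Big(-n\Big[\frac{\gamma^2\kappa_j^2}{2(1+\gamma^2)}+o(1)\Big]\Big).
$$
The product of this probability with $m_j$ tends to infinity. Hence the first event has vanishing probability.

The second event is that some terminal accepts another codeword of the bin. A codeword $W$ with a fixed index is independent of $(E_j,N_k^n)$. The Chernoff bound gives
$$
\Pr\big(\langle W,\sqrt sE_j+N_k^n\rangle\ge nt_j\,\big|\,E_j\big)\le e^{-n\theta_jt_j}(1-\theta_j^2)^{-n/2}\exp\frac{\theta_j^2s\|E_j\|^2}{2(1-\theta_j^2)},
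$$
and the right side is $e^{-n(\psi_j+o(1))}$. The bins are independent of the codewords and of the choice of $W_j$. A union bound over codewords and terminals therefore bounds the conditional probability of the second event by
$$
m_jK\,e^{-nb_j}e^{-n(\psi_j+o(1))}=e^{-n(\gamma^4+o(1))}\to0 .
$$

With probability tending to one, all announcements are thus correct. The squared error per letter tends to $v_{L+L'}\le e^{-2R_3}/P$. It is always at most $2\|X^n\|^2/n+8$, so it is uniformly integrable and its mean has the same limit. Fix a large $n$, together with codebooks and bins that do at least as well as the average. This also fixes $m=\sum_jm_j$.

*Rates:* At most one terminal speaks in each group, so $V$ takes at most $\prod_j(1+m_jK)$ values. Apply Lemma 1. By the same uniform integrability, its vanishing error probability does not change the limiting distortion. Up to arbitrarily small terms, the three rates are
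$$
\sum_{j<L}b_j,\qquad\sum_{j<L}\frac{\gamma^2}2(1+\kappa_j^2),\qquad\frac{L'\gamma^2}2 .
$$
Now let $L\to\infty$. Then $L\gamma^2\to\log P$, $L\gamma^4\to0$ and $L'\gamma^2/2\to R_3$. Since $v_j-v_{j+1}=\gamma^2v_j/(1+\gamma^2)$, the first two rates are Riemann sums. By (8), they converge to
$$
\frac12\int_{1/P}^1\frac{1+sv}{v(1+\tau v)^2}\,dv\qquad\text{and}\qquad\frac12\log P+\frac{(\tau-s)^2}{2s}\int_{1/P}^1\frac{dv}{(1+\tau v)^2}.
$$
These are the values in (2).

*The remaining points:* Take any triple that satisfies the conditions of the theorem. If $A=0$, the link $\mathcal C_3$ alone suffices. Otherwise, let $P=e^{2A}$ and $r=R_2-A$. As $\tau$ goes from $s$ to $\infty$, the second term of $R_2$ in (2) moves continuously from $0$ to $(P-1)/(2s)$.

- If $0<r<(P-1)/(2s)$, choose $\tau$ so that this term equals $r$. By (1), the given $R_1$ is at least the value in (2).
- If $r\ge(P-1)/(2s)$, let $\tau\to\infty$. The value of $R_1$ in (2) tends to zero.
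- If $r=0$, let $\tau\to s$ in both (1) and (2).

In each case the triple belongs to $\mathcal R(D)$.

**Converse.** A code with distortion $D$ satisfies
$$
\frac n2\log\frac1D\le I(X^n;M_2,M_3)\le nA_n+nR_3,
$$
so $A_n\ge A$. We have $h(X^n|M_2)=\frac n2\log(2\pi e)-nA_n$. The conditional entropy power inequality then gives
$$
e^{2h(S^n|M_2)/n}\ge2\pi e\,(1+\tau e^{-2A_n}).
$$
Consequently,
$$
A_n-\frac1nI(S^n;M_2)\ge\frac12\log\frac{e^{2A_n}+\tau}{1+\tau}.
$$
Lemma 3 now yields $R_2\ge A_n$ and (1) with $A_n$ in place of $A$. Replacing $A_n$ by the smaller number $A$ raises the left side of (1) and lowers its right side. The resulting conditions are closed and do not depend on $m$, so they hold on $\mathcal R(D)$. ∎

### B. Proof of Theorem 2

**Achievability.** Fix $0\le\beta\le\alpha<\frac12$, and put
$$
A=\log2-H_b(\alpha),\qquad r=\alpha\,d\Big(\frac\beta\alpha\Big\|a\Big)+(1-\alpha)\,d\Big(\frac\beta{1-\alpha}\Big\|a\Big).
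$$
The first term of $r$ is zero if $\alpha=0$. Assume that $r<A$.

Let $\ell=\lfloor\alpha n\rfloor$ and $q=\binom n\ell2^{-n}=e^{-n(A+o(1))}$. Suppose that a word is at Hamming distance $\ell$ from the source block. Let $p$ be the probability that it is also at distance $\ell$ from $Y_k^n$. By symmetry, $p$ is the same for all such pairs of a word and a source block. The distance is preserved if the noise flips exactly $\lfloor\beta n\rfloor$ of the disagreeing positions and equally many of the agreeing ones. Hence
$$
r_n:=-\tfrac1n\log p\le r+o(1).
$$

*Codebook generation:* Put $K_0=\lfloor p/(n^2q)\rfloor$, which is positive for large $n$. Draw $K=BK_0$ independent uniform words, and arrange them in $B=\lceil n/(qK_0)\rceil$ bins of size $K_0$. Use $m=\lceil n/p\rceil$ terminals.

*Encoding at $\mathcal T_X$:* Let $J$ be the first index of a codeword at distance $\ell$ from $X^n$, and let $U$ be its bin. If there is no such codeword, set $J=U=0$. In that case all terminals set $V_k=0$.

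*Encoding at $\mathcal T_k$:* A terminal accepts the codewords of bin $U$ that are at distance $\ell$ from $Y_k^n$. The first terminal that accepts a codeword sets $V_k$ to the smallest accepted index. All others set $V_k=0$.

*Analysis:* We have $\Pr(J=0)\le(1-q)^K\le e^{-n}$. Given $J\ne0$, no terminal accepts codeword $J$ with probability $(1-p)^m\le e^{-n}$.

Given $X^n$ and $J\ne0$, each other codeword is uniform either on the whole cube or on the complement of a sphere of measure $q$. A given terminal accepts it with probability at most $q/(1-q)\le2q$. The expected number of false acceptances is therefore at most $2qmK_0\le4/n$. Fix codebooks for which this expectation and $\Pr(J=0)$ both tend to zero.

With probability tending to one, $V$ reveals a word at distance $\ell$ from $X^n$. Thus $H(X^n|V)\le nH_b(\alpha)+o(n)$. Moreover, $H(V)\le\log(1+mK)=n(A+r_n)+o(n)$ and $\log B=nr_n+o(n)$. Lemma 1 gives
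$$
\big(r,\;A+r,\;H_b(\alpha)\big)\in\mathcal R. \tag{9}
$$
The choice $\alpha=\beta=0$ gives the checksum point of Section IV-A.

Now take $\alpha=(1-\delta)/2$ and $\beta=a/2$, and let $\delta\to0$. Then
$$
A=\frac{\delta^2}2+O(\delta^4),\qquad r=\frac a{1-a}\cdot\frac{\delta^2}2+O(\delta^3).
$$
So $r<A$ for small $\delta$, and the points (9) satisfy
$$
\frac\Delta{R_2}=\frac{A-r}{A+r}\to1-2a=\rho .
$$
For $R_1=0$, Wyner's scheme [1] achieves $R_2=\log2-H_b(\alpha)$ and $R_3=H_b(a*\alpha)$. Its ratio $\Delta/R_2$ tends to $\rho^2$ as $\alpha\to\frac12$.

**Converse.** Fano's inequality gives $A_n\ge[\log2-R_3]^+-o(1)$. Since the source letters are independent, every fixed set $F$ of positions satisfies
$$
I(M_2;X_F)\le\sum_{i\in F}I(M_2;X_i|X^{i-1}).
$$
Averaging over the set of unerased positions gives $I(M_2;S^n)\le\eta nA_n$. The left side of (7) is therefore at least $A_n/(1+\tau)$. With $A=[\log2-R_3]^+$, every triple in $\mathcal R$ thus satisfies $R_2\ge A$ and
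$$
\frac A{1+\tau}\le R_1+\frac s{\tau-s}(R_2-A)\qquad\text{for every }\tau>s. \tag{10}
$$
Multiply by $1+\tau$ and take the infimum over $\tau$. This gives
$$
A\le\Big(\sqrt{(1+s)R_1}+\sqrt{s(R_2-A)}\Big)^2,
$$
which is (3). The choice $\tau=\rho/(1-\rho)$ in (10) gives $\Delta\le A-R_1\le\rho R_2$. If $R_1=0$, then (3) gives $\Delta\le A\le\rho^2R_2$. ∎

### C. Proof of Theorem 3

The upper bound follows from Theorem 2. For the lower bound, use the codebooks and the encoder of Section V-B with only $m=\lceil1/p\rceil$ terminals. Every terminal that accepts a codeword announces its smallest accepted index, regardless of the other terminals. In addition, $\mathcal T_1$ forwards $U$. Write $V=(U,V_1,\dots,V_m)$.

Let $f$ be the expected number of false announcements, so that $f\to0$. Each terminal announces the correct index with probability at most $p$. Also $p\to0$, because $p$ is a point probability of a sum of $n$ independent Bernoulli variables with parameters $a$ or $1-a$. The concavity of $H_b$ and the bound $H_b(x)\le x\log(e/x)$ give
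$$
\begin{aligned}
H(V)&\le H(J)+\sum_kH(V_k|J)\\
&\le\log(K+1)+mH_b(p)+mH_b(f/m)+f\log K\\
&\le n(A+r_n)+o(n).
\end{aligned}
$$

The first announcement is missing or wrong with probability at most $(1-p)^m+o(1)\le e^{-1}+o(1)$. Given $U$, the index $J$ has at most $K_0$ values, and $\log K_0=n(A-r_n)+o(n)$. By Fano's inequality,
$$
H(X^n|V)\le H(J|V)+H(X^n|J)\le\frac ne(A-r_n)+nH_b(\alpha)+o(n).
$$
Lemma 1 now gives simultaneous codes with $R_1=r_n+o(1)$ and
$$
R_2\le A+r+o(1),\qquad\Delta\ge(1-e^{-1})(A-r)-o(1).
$$
Choosing $\alpha$ and $\beta$ as in Section V-B and letting $\delta\to0$ completes the proof. ∎

## VI. Conclusion

We studied a triangular network in which an unbounded number of reliable terminals, with conditionally i.i.d. observations, hear the transmitter and share one link to the receiver. We determined the Gaussian rate distortion region. For this source and for key distribution with a DSBS, the link to the terminals raises the efficiency from $\rho^2$ to exactly $\rho$.

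Three questions remain open: the full region for the DSBS, the exact efficiency of simultaneous codes, and the region for a fixed number $m\ge2$ of terminals.

## References

[1] A. D. Wyner, "On source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[2] R. Ahlswede and J. Körner, "Source coding with side information and a converse for degraded broadcast channels," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[3] S. I. Gelfand and M. S. Pinsker, "Coding of sources on the basis of observations with incomplete information," *Probl. Inf. Transm.*, vol. 15, 1979.

[4] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] Y. Oohama, "Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

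[6] V. Prabhakaran, K. Ramchandran, and D. Tse, "On the role of interaction between sensors in the CEO problem," in *Proc. Allerton Conf.*, 2004.

[7] A. H. Kaspi and T. Berger, "Rate-distortion for correlated sources with partially separated encoders," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[8] P. Cuff, H.-I. Su, and A. El Gamal, "Cascade multiterminal source coding," arXiv:0905.1883, 2009.

[9] H. Permuter and T. Weissman, "Cascade and triangular source coding with side information at the first two nodes," arXiv:1001.1679, 2010.

[10] M. Sefidgaran and A. Tchamkerten, "On cooperation in multi-terminal computation and rate distortion," arXiv:1303.0817, 2013.

[11] A. Bereyhi, M. Bahrami, M. Mirmohseni, and M. R. Aref, "Empirical coordination in a triangular multiterminal network," arXiv:1305.3778, 2013.

[12] A. Bogdanov and E. Mossel, "On extracting common random bits from correlated sources," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

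[13] V. Guruswami and J. Radhakrishnan, "Tight bounds for communication-assisted agreement distillation," in *Proc. Computational Complexity Conf.*, 2016.

[14] R. Venkataramanan, T. Sarkar, and S. Tatikonda, "Lossy compression via sparse linear regression: Computationally efficient encoding and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[16] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans.Inf. Theory*, vol. 68, 2022.

[17] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," arXiv:1601.00899, 2016.

[18] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM STOC*, 2019.

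[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[21] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong, "Entropic independence: Optimal mixing of down-up random walks," in *Proc. ACM STOC*, 2022.
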